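# Posted-Price Voting Is Nearly Optimal for Non-Excludable Trade Between Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $n$ buyers and a group of $n$ sellers must decide on one trade that binds them all, with equal payments inside each group. Xu, Zhang, and Conitzer (2024) showed that efficiency is attainable in the limit when the expected value exceeds the expected cost. For the remaining case, they gave one pair of priors on which deterministic and smooth mechanisms fail.

We determine the optimal gains-from-trade, up to an absolute additive constant, for every $n$ and all priors. Types lie in $[0,1]$, are independent, and are identically distributed within each group. Mechanisms are truthful in dominant strategies and may randomize without being smooth. Ties are broken in favor of trade, a convention that atomless priors do not need. No such mechanism beats deterministic voting at two posted prices by more than $3$ in total gains-from-trade. We obtain the exact limiting efficiency when the expectations are equal, and the exact exponential rate when they differ. If some prior has at least three support points, the earlier dichotomy becomes a zero-one law: under weak budget balance and group individual rationality in the limit, either all or none of the first best is attainable.

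## 1 Introduction

Many trades take place between groups. When one homeowners' association sells a parking lot to another, every household on one side loses access and every household on the other gains it. The price is spread evenly through the dues. The sale should go ahead exactly when the buyers' values add up to more than the sellers' costs, but each household knows only its own number and may misstate it.

With one agent per side, Myerson and Satterthwaite (1983) showed that truthfulness, voluntary participation, and budget balance are in general incompatible with efficiency. Xu, Zhang, and Conitzer (2024) introduced the group version, *multiplayer bilateral trade* (MBT), and proved a dichotomy for it:

- If the expected value exceeds the expected cost, always trading at a fixed price meets every requirement as the groups grow.
- Otherwise, truthfulness alone can rule out efficiency.

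The second half rests on one instance, in which values are uniform and every cost is $1/2$. There, deterministic mechanisms obtain at most a $\sqrt3/2+o(1)$ fraction of the first best, and twice continuously differentiable ones obtain a vanishing fraction.

This leaves two gaps. First, a randomized mechanism need not be smooth. Second, once the sellers also have private information, each group's price can depend on the other group's reports, and the one-sided calculation no longer applies. In this paper we close both gaps.

### 1.1 Our Results

Throughout, types are independent, lie in $[0,1]$, and are identically distributed within each group. Incentive compatibility (IC) is in dominant strategies. Ties are broken in favor of trade, in the sense of Section 3; for atomless priors this can be dropped. Let $\Delta$ be the expected value minus the expected cost. Call the priors *rich* if at least one has three or more points in its support.

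Our main result concerns a simple deterministic mechanism. It posts one price to each group, asks every agent for a yes or a no, and trades if the answers make the expected surplus nonnegative. **For every $n$ and all priors, no IC mechanism beats the best such vote by more than $3$ in total gains-from-trade** (Theorem 5.1). The competing mechanism may randomize, run a deficit, and force participation. The theorem also gives the optimum up to an additive constant, with and without strong budget balance.

This theorem and the method behind it sharpen both halves of the dichotomy.

- **If $\Delta=0$,** the optimal fraction of the first best converges to an explicit ratio of standard deviations, which is below $1$ exactly for rich priors (Corollary 5.1). On the instance above, $\sqrt3/2$ is attained and randomization cannot improve it.
- **If $\Delta\neq0$,** we find the exact exponential rate of the optimal gain over ignoring the reports (Theorem 5.2). For rich priors, IC mechanisms obtain only an exponentially small fraction of the first best when $\Delta<0$. When $\Delta>0$, they recover only an exponentially small fraction of what always trading loses.
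- **Under all the original requirements,** namely IC, weak budget balance, and group individual rationality in the limit, the best limiting fraction for rich priors is $1$ if $\Delta>0$ and $0$ otherwise (Theorem 5.3).
- **In the worst case over priors with $\Delta\ge0$,** the optimal fraction under IC alone is $(1+o(1))\sqrt{2/\ln n}$ (Theorem 5.4).

The proofs have two main steps. We first characterize IC mechanisms without assuming smoothness: when one group's reports are fixed, the other group faces a lottery over votes (Theorem 4.1). That lottery can depend on the fixed reports, so this does not yet bound the gains-from-trade. We then replace each group by an artificial one whose order statistics have the original marginal laws but are driven by a single random number. A symmetric lottery over votes trades equally often on the real and artificial groups. This reduces the problem to one random number per side (Lemma 5.1).

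## 2 Related Work

**Trade between groups.** The closest work is Xu, Zhang, and Conitzer (2024). The model, the positive result for $\Delta>0$, and the description of deterministic IC mechanisms as votes are theirs. They also show that mixed partial derivatives within a group vanish for smooth IC mechanisms. Our Lemma 4.1 carries out their comparison of two payment formulas without derivatives. We know of no later improvement of their dichotomy.

**Bilateral trade.** With one agent per side, dominant-strategy mechanisms that are individually rational and strongly budget balanced are essentially random posted prices (Hagerty and Rogerson 1987; Čopič and Ponsatí 2016). Theorem 4.2 is an analogue for groups that does not assume individual rationality. Babaioff, Nisan, and Shaulker (2026) show that under weak budget balance, randomized mechanisms can beat posted prices by an unbounded factor. Under Bayesian incentives, a constant fraction of the first best is attainable (Deng et al. 2022); see Bergemann et al. (2026) for the fraction $1/2$ in general markets. These works do not require many agents to share one payment.

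**Voting over public goods.** Ledyard and Palfrey (2002) show that referenda approximate interim efficient mechanisms in large populations. Voting or threshold rules also arise from coalition-proofness (Bierbrauer and Hellwig 2016), from participation and budget constraints (Kuzmics and Steg 2017), and from counting burnt payments as a loss (Drexl and Kleiner 2018). Weighting ballots by conditional expected utilities, as Algorithm 1 does, is standard (e.g., Azrieli and Kim 2014). Our contribution is the matching upper bound.

**Mathematical tools.** The identity in Lemma 4.2 is a case of comonotonic modularity, studied by Couceiro and Marichal (2013). The formula in the proof of Lemma 4.3 resembles a Choquet integral with level-dependent capacities (see Mesiar and Smrek 2015). Here both are derived from incentives. We also use quantile couplings and least upper bounds in the convex order (Kertz and Rösler 2000).

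## 3 Preliminaries

Buyer $i\in[n]$ has value $v_i\sim F$ and seller $j\in[n]$ has cost $c_j\sim G$. All types are independent and lie in $[0,1]$. We write $v,c$ for a generic value and cost, $\mu_F,\mu_G$ for their means, and
$$V=\sum_i v_i,\qquad C=\sum_j c_j,\qquad \Delta=\mu_F-\mu_G .$$

A mechanism maps bids $\mathbf b$ and asks $\mathbf a$ in $[0,1]^n$ to a Borel trade probability $x$, a payment $p$ from every buyer, and a receipt $r$ for every seller. Utilities are $v_ix-p$ and $r-c_jx$. The mechanism is:

- *incentive compatible* (IC) if truthful reporting maximizes each agent's utility, whatever the others report;
- *weakly budget balanced* (WBB) if $p\ge r$ always, and *strongly budget balanced* (SBB) if $p=r$ always;
- *individually rational* (IR) at a profile if both groups have nonnegative total utility there, that is, $Vx\ge np$ and $nr\ge Cx$.

**Ties.** As part of IC, we require ties to be broken in favor of trade, by which we mean that $x$ is right-continuous in each bid and left-continuous in each ask. The deterministic mechanisms of Xu, Zhang, and Conitzer satisfy this by their Lemma 4.3(d), and their smooth mechanisms satisfy it trivially. Remark 4.1 removes the requirement for atomless priors.

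**Benchmarks.** The gains-from-trade of an IC mechanism are $\mathrm{GFT}=\mathbf E[(V-C)\,x(\mathbf v,\mathbf c)]$. The first best is $\mathrm{FB}=\mathbf E(V-C)^+$. Let $\mathrm{OPT}$ be the supremum of GFT over IC mechanisms, and $\mathrm{OPT}_{\rm SBB}$ the supremum over those that are also SBB. Statements about fractions of FB assume $\mathrm{FB}>0$.

We use the following normal approximation.

**Lemma 3.1** (Goldstein 2010, Theorem 1.1)**.** *Let $S$ be a sum of finitely many independent random variables, each within $m$ of its mean. Let $S'$ be normal with the same mean and variance as $S$. Then $|\mathbf Eh(S)-\mathbf Eh(S')|\le m$ for every $1$-Lipschitz function $h$.*

Goldstein's bound is $\sum_k\mathbf E|\xi_k|^3/\sum_k\mathbf E\xi_k^2$, where the $\xi_k$ are the centered summands, and this is at most $m$.

## 4 Characterization of Randomized Mechanisms

At price $\tau\in[0,1]$, the *ballot* of buyer $i$ is $\mathbf 1[b_i\ge\tau]$ and that of seller $j$ is $\mathbf 1[a_j\le\tau]$. A *vote* among a set of agents is a monotone Boolean function $f$, possibly constant, of their ballots at one price $\tau$. A *lottery over votes* is the average of such rules under a probability distribution on pairs $(\tau,f)$.

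**Theorem 4.1.** *An allocation function $x$ belongs to an IC mechanism if and only if:*

*(a) for every $\mathbf a$, the function $x(\cdot,\mathbf a)$ is a lottery over votes among the buyers; and*

*(b) for every $\mathbf b$, the function $x(\mathbf b,\cdot)$ is a lottery over votes among the sellers.*

**Theorem 4.2.** *An allocation function belongs to an IC and SBB mechanism if and only if it is a lottery over votes among all $2n$ agents.*

We prove the two theorems together. Consider $N$ agents, with sign $\chi_i=1$ for a buyer and $\chi_i=-1$ for a seller. Call a pair $x:[0,1]^N\to[0,1]$, $p:[0,1]^N\to\mathbb R$ a *shared-payment rule* if, for every $i$,

- **(M)** $\chi_i\,x(\mathbf z)$ is nondecreasing in $z_i$, and
- **(P)** $z_i\,x(\mathbf z)-p(\mathbf z)-\int_0^{z_i}x(t,\mathbf z_{-i})\,dt$ does not depend on $z_i$.

By Myerson's lemma (Myerson 1981), these conditions say that all $N$ agents are truthful under the single transfer $p$. We extend $x$ and $p$ to $\mathbb R^N$ by clipping each coordinate to $[0,1]$. This preserves (M) and (P).

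The first lemma says that agents interact only when their reports meet.

**Lemma 4.1.** *Let $(x,p)$ be a shared-payment rule, $I$ a compact interval, $K\subseteq[N]$, and $\mathbf w,\mathbf w'\in I^K$. Suppose that for each $j\notin K$, the numbers $y_j,y'_j$ are both strictly below $I$ or both strictly above $I$. Then*
$$x(\mathbf w,\mathbf y)-x(\mathbf w',\mathbf y)=x(\mathbf w,\mathbf y')-x(\mathbf w',\mathbf y'),$$
*and the same holds for $p$.*

The second splits a profile at a price. Here $\mathbf z\wedge t$ and $\mathbf z\vee t$ denote the coordinatewise minimum and maximum with $t$, and $\vec1$ is an all-ones vector.

**Lemma 4.2.** *For every shared-payment rule there is a set $T\subseteq\mathbb R$ with Lebesgue-null complement such that*
$$x(\mathbf z)+x(t\vec1)=x(\mathbf z\wedge t)+x(\mathbf z\vee t)\qquad\text{for all }\mathbf z\in\mathbb R^N,\ t\in T.$$

Splitting at all prices gives the lottery.

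**Lemma 4.3.** *For every shared-payment rule there are a lottery over votes and a countable set $A$ such that $x$ equals the lottery at every profile with no coordinate in $A$. If ties are broken in favor of trade, they are equal everywhere.*

The proofs of the lemmas and of both theorems are in Appendix A.

**Remark 4.1.** If $F$ and $G$ are atomless, our upper bounds for these priors hold without the tie convention. The proofs apply each lottery representation only at random profiles whose coordinates are distributed as types or as order statistics of types. Such profiles avoid $A$ almost surely.

## 5 Optimal Gains-from-Trade

### 5.1 For All Priors: A Nearly Optimal Vote

For prices $\tau,\theta\in[0,1]$, define
$$v^\tau=\mathbf E\big[v\,\big|\,\mathbf 1[v\ge\tau]\big],\qquad c^\theta=\mathbf E\big[c\,\big|\,\mathbf 1[c\le\theta]\big],$$
and let $V^\tau=\sum_iv_i^\tau$ and $C^\theta=\sum_jc_j^\theta$. These quantities can be computed from the ballots. A ballot of probability zero is assigned the prior mean.

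> **Algorithm 1: Two-Price Vote.** Collect the buyers' ballots at price $\tau$ and the sellers' ballots at price $\theta$. Set
> $$x=\mathbf 1[V^\tau\ge C^\theta],\qquad p=\tau x,\qquad r=\theta x.$$

Algorithm 1 is IC, because prices are fixed and a yes can only favor trade. It is SBB when $\tau=\theta$. Its gains-from-trade are
$$\mathrm{ALG}(\tau,\theta)=\mathbf E(V^\tau-C^\theta)^+,$$
and we write $\mathrm{ALG}=\sup_{\tau,\theta}\mathrm{ALG}(\tau,\theta)$.

One may add constants to $p$ and $r$ so that both have mean $\mathbf E[(V+C)x]/(2n)$. The budget then balances in expectation, and every agent has nonnegative ex ante utility. When $\tau=\theta$, this preserves SBB.

Performance is governed by three variances. With $s_F^2=\sup_\tau\operatorname{Var}v^\tau$ and $s_G^2=\sup_\theta\operatorname{Var}c^\theta$, let
$$\sigma^2=\operatorname{Var}v+\operatorname{Var}c,\qquad s^2=s_F^2+s_G^2,\qquad s_0^2=\sup_\tau\big(\operatorname{Var}v^\tau+\operatorname{Var}c^\tau\big).$$
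For $y\ge 0$ and a standard normal $Z$, let
$$\Gamma(y)=\mathbf E\big(n\Delta+y\sqrt n\,Z\big)^+ .$$

**Theorem 5.1.** *For every $n$ and all priors $F,G$ on $[0,1]$:*

*(a) $\Gamma(s)-1\le\mathrm{ALG}\le\mathrm{OPT}\le\Gamma(s)+2$. In particular, $\mathrm{OPT}\le\mathrm{ALG}+3$.*

*(b) $\mathrm{OPT}_{\rm SBB}=\sup_\tau\mathrm{ALG}(\tau,\tau)$, and $|\mathrm{OPT}_{\rm SBB}-\Gamma(s_0)|\le1$.*

*(c) $|\mathrm{FB}-\Gamma(\sigma)|\le1$.*

The substance is the upper bound in (a), which comes from the next lemma. Its hypotheses involve one group and one fixed price at a time. Its conclusion covers mechanisms in which each group's prices respond to the other group's reports.

**Lemma 5.1.** *Let $V^*,C^*$ be independent integrable random variables and let $\alpha\ge0$. Suppose that for all $\tau,\theta\in[0,1]$ and $z\in\mathbb R$,*
$$\mathbf E(V^\tau-z)^+\le\mathbf E(V^*-z)^++\alpha,\qquad \mathbf E(z-C^\theta)^+\le\mathbf E(z-C^*)^++\alpha .$$
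*Then $\mathrm{OPT}\le\mathbf E(V^*-C^*)^++2\alpha$.*

Lemma 5.1 and Theorem 5.1 are proved in Appendices B.1 and B.2.

### 5.2 When the Expectations Are Equal: The Exact Ratio

**Corollary 5.1.** *We have $s<\sigma$ if and only if the priors are rich. For fixed priors with $\Delta=0$ and $\sigma>0$,*
$$\frac{\mathrm{OPT}}{\mathrm{FB}}=\frac s\sigma+O(n^{-1/2}),\qquad\frac{\mathrm{OPT}_{\rm SBB}}{\mathrm{FB}}=\frac{s_0}\sigma+O(n^{-1/2}).$$

The proof is in Appendix B.3. For uniform $F$, we have $\operatorname{Var}v^\tau=\tau(1-\tau)/4$ and $\operatorname{Var}v=1/12$. Both limits therefore equal $\sqrt3/2$, whether $G$ is the point mass at $1/2$ or is also uniform.

If the priors are not rich, suitable ballots reveal every type and Algorithm 1 attains the first best. An impossibility result under IC alone must therefore exclude such priors.

### 5.3 When the Expectations Differ: The Exact Rate

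A mechanism that ignores the reports can obtain $n\Delta^+$. For $\Delta\ne0$, the possible improvement is exponentially small, so an additive bound does not describe it. Lemma 5.1 still applies.

Let $X=v-c$ if $\Delta<0$, and $X=c-v$ if $\Delta>0$. Define $X^{\tau,\theta}$ in the same way from $v^\tau$ and $c^\theta$. For a bounded $Y$ with negative mean, let
$$R(Y)=\begin{cases}\inf_{\lambda\ge0}\mathbf Ee^{\lambda Y}&\text{if }\Pr[Y>0]>0,\\0&\text{otherwise.}\end{cases}$$

**Theorem 5.2.** *For fixed priors with $\Delta\ne0$, as $n\to\infty$,*
$$(\mathrm{FB}-n\Delta^+)^{1/n}\to R(X),\qquad(\mathrm{OPT}-n\Delta^+)^{1/n}\to R^*:=\sup_{\tau,\theta}R(X^{\tau,\theta}).$$
*If the priors are rich and $\Pr[X>0]>0$, then $0<R^*<R(X)$, and hence*
$$\frac{\mathrm{OPT}-n\Delta^+}{\mathrm{FB}-n\Delta^+}=e^{-\Theta(n)}.$$

The proof is in Appendix B.4. If $\Pr[X>0]=0$, ignoring the reports is already efficient.

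### 5.4 With Individual Rationality: All or Nothing

When $\Delta>0$, the forced-trade mechanism of Xu, Zhang, and Conitzer (their Theorem 4.3) is IC, SBB, and IR with probability $1-o(1)$, and it has $\mathrm{GFT}/\mathrm{FB}\to1$. For rich priors, the remaining case is at the opposite extreme.

**Theorem 5.3.** *Fix rich priors with $\Delta\le0$ and $\Pr[v>c]>0$. Every sequence of IC and WBB mechanisms that are IR with probability $1-o(1)$ has $\mathrm{GFT}/\mathrm{FB}\to0$.*

The proof is in Appendix B.5. At $\Delta=0$, the timing of participation thus matters. Ex ante participation and SBB allow the fraction $s_0/\sigma$, while IR at most realized profiles allows no positive fraction.

### 5.5 For Worst-Case Priors: A Sharp Guarantee

Finally, we let the priors depend on $n$.

**Theorem 5.4.** *The infimum of $\mathrm{OPT}/\mathrm{FB}$ over all priors on $[0,1]$ with $\Delta\ge0$ and $\mathrm{FB}>0$ is $(1+o(1))\sqrt{2/\ln n}$. The same holds for $\mathrm{ALG}/\mathrm{FB}$.*

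The proof is in Appendix B.6.

## 6 Discussions

When payments are shared within each group, one yes-or-no answer per agent is almost all that a dominant-strategy mechanism can use. Randomization and prices that respond to the other group add at most a constant to the total gains-from-trade.

Two questions remain open. The first is the optimal fraction at $\Delta=0$ under WBB and ex ante participation; our results place it between $s_0/\sigma$ and $s/\sigma$. The second concerns priors with atoms when the tie convention is dropped. An agent who is indifferent at the posted price could then give a third answer, and our upper bounds do not cover such mechanisms.

## A Missing Proofs in Section 4

### A.1 Proof of Lemma 4.1

By telescoping, we may assume that $\mathbf w,\mathbf w'$ differ in one coordinate and $\mathbf y,\mathbf y'$ differ in one coordinate. These two coordinates range over intervals $[\alpha_0,\alpha_1]$ and $[\beta_0,\beta_1]$ at some distance $g>0$ from each other. Suppress the other coordinates and put
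$$D(\alpha,\beta)=x(\alpha,\beta)-x(\alpha_0,\beta)-x(\alpha,\beta_0)+x(\alpha_0,\beta_0).$$
Define $P$ from $p$ in the same way. Applying (P) to each of the two agents gives
$$P(\alpha,\beta)=\alpha D(\alpha,\beta)-\int_{\alpha_0}^{\alpha}D(t,\beta)\,dt=\beta D(\alpha,\beta)-\int_{\beta_0}^{\beta}D(\alpha,t)\,dt. \tag{1}$$
The integrals exist because each section of $D$ is a difference of bounded monotone functions. Hence
$$g\,|D(\alpha,\beta)|\le\int_{\alpha_0}^{\alpha}|D(t,\beta)|\,dt+\int_{\beta_0}^{\beta}|D(\alpha,t)|\,dt .$$

Take $\lambda>2/g$, and let $M$ be the supremum of $|D(\alpha,\beta)|e^{-\lambda(\alpha+\beta)}$ on the rectangle. It is finite, and the last inequality gives $gM\le2M/\lambda$. So $M=0$ and $D=0$. By (1), $P=0$ as well. ∎

### A.2 Proof of Lemma 4.2

**Step 1: continuity at almost every price.** We show that almost every $t$ has the following property:

> $(*)$ At every profile, $x$ is jointly continuous in the coordinates that equal $t$, with the other coordinates held fixed.

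For $t\notin[0,1]$ this follows from clipping.

Fix a nonempty $K\subseteq[N]$ and $\mathbf y\in\{-2,3\}^{[N]\setminus K}$. For $0<\delta<1/(2N)$, set $d_i=\chi_i\,i\,\delta$ for $i\in K$. These offsets differ pairwise by at least $\delta$. Consider the path
$$\mathbf z(t)=(t\vec1+\mathbf d,\ \mathbf y),\qquad t\in[-1,2],$$
along which the order of the coordinates is constant. For $i\in K$, let $\psi_i(u)$ and $\pi_i(u)$ be the values of $x$ and $p$ when coordinate $i$ equals $u$, the coordinates above it on the path equal $3$, and those below it equal $-2$.

Advance $t$ by less than $\delta$, moving one coordinate at a time. No moving coordinate meets another. By Lemma 4.1, moving coordinate $i$ changes $x$ and $p$ by the corresponding increments of $\psi_i$ and $\pi_i$. Therefore
$$x(\mathbf z(t))-\sum_{i\in K}\psi_i(t+d_i)\qquad\text{and}\qquad p(\mathbf z(t))-\sum_{i\in K}\pi_i(t+d_i)$$
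are constant in $t$. Summing (P) over the pairs $(\psi_i,\pi_i)$ now shows that
$$t\,x(\mathbf z(t))-p(\mathbf z(t))+\sum_{i\in K}d_i\psi_i(t+d_i)-\int_0^tx(\mathbf z(u))\,du$$
is constant in $t$.

At $t=-1$ and $t=2$, clipping makes $x(\mathbf z(t))$ and $p(\mathbf z(t))$ independent of $\mathbf d$. So $\int_{-1}^2x(\mathbf z(t))\,dt$ is within $\sum_i|d_i|\le N^2\delta$ of a number that does not depend on $\mathbf d$. The same argument applies to $-\mathbf d$, and thus
$$\int_{-1}^2\big[x(t\vec1+\mathbf d,\mathbf y)-x(t\vec1-\mathbf d,\mathbf y)\big]\,dt\le2N^2\delta .$$

By (M), the integrand bounds the oscillation of $x(\cdot,\mathbf y)$ on $[t-\delta,t+\delta]^K$, and it is nonincreasing as $\delta\downarrow0$. Its limit is therefore zero for almost every $t$.

Discard the exceptional null sets of the finitely many pairs $(K,\mathbf y)$. For a remaining $t$ and an arbitrary profile, let $K$ be the set of coordinates equal to $t$. By Lemma 4.1, for small $\delta$ the oscillation on $[t-\delta,t+\delta]^K$ is unchanged when the lower coordinates are moved to $-2$ and the higher ones to $3$. This proves $(*)$.

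**Step 2: the identity.** Let $t$ satisfy $(*)$. Write $\mathbf z=(\mathbf w,\mathbf y)$, where $\mathbf w$ collects the coordinates that are at most $t$. For every $\eta>0$, Lemma 4.1 gives
$$x(\mathbf w,\mathbf y)-x(t\vec1,\mathbf y)=x\big(\mathbf w,(t+\eta)\vec1\big)-x\big(t\vec1,(t+\eta)\vec1\big).$$
The left side is $x(\mathbf z)-x(\mathbf z\vee t)$. By $(*)$, the right side tends to $x(\mathbf z\wedge t)-x(t\vec1)$ as $\eta\downarrow0$. ∎

### A.3 Proof of Lemma 4.3

Write $\mathbf z\preceq\mathbf z'$ if $\chi_iz_i\le\chi_iz_i'$ for all $i$. For $\mathbf e\in\{0,1\}^N$, let $\mathbf z^{\mathbf e}\in\{-1,2\}^N$ be the profile whose ballots are $\mathbf e$ at every price in $(-1,2)$. Let $\mathbf z^0$ and $\mathbf z^1$ be the all-no and all-yes profiles. For $\mathbf z\in[-1,2]^N$ and $t$ in the set $T$ of Lemma 4.2, define
$$H_{\mathbf z}(t)=x(\mathbf z\wedge t)-x(\mathbf z^0\wedge t).$$
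This equals $0$ for $t\le0$, and equals $x(\mathbf z)-x(\mathbf z^0)$ for $t\ge1$.

Take $t<t'$ in $T$, and let $[\mathbf z]_I$ denote $\mathbf z$ clipped to $I=[t,t']$. Apply Lemma 4.2 at $t$ to the profiles $\mathbf z\wedge t'$ and $\mathbf z^0\wedge t'$, and subtract:
$$H_{\mathbf z}(t')-H_{\mathbf z}(t)=x([\mathbf z]_I)-x([\mathbf z^0]_I). \tag{2}$$
By (M), this is nonnegative. Since $T$ is dense, $H_{\mathbf z}$ determines a Stieltjes measure $\nu_{\mathbf z}$ on $[0,1]$, of total mass $x(\mathbf z)-x(\mathbf z^0)$. Equation (2) has two further consequences.

1. If $\mathbf z\preceq\mathbf z'$, then $H_{\mathbf z'}-H_{\mathbf z}$ is nondecreasing, so $\nu_{\mathbf z}\le\nu_{\mathbf z'}$. In particular, $\nu_{\mathbf z}\le\nu:=\nu_{\mathbf z^1}$.
2. Suppose an open interval $J\subseteq(-1,2)$ contains no coordinate of $\mathbf z$, and $\mathbf z$ has ballots $\mathbf e$ at the prices in $J$. Then $[\mathbf z]_I=[\mathbf z^{\mathbf e}]_I$ whenever $I\subset J$, so $\nu_{\mathbf z}=\nu_{\mathbf z^{\mathbf e}}$ on $J$.

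Let $f_\tau(\mathbf e)$ be the Radon–Nikodym derivative of $\nu_{\mathbf z^{\mathbf e}}$ with respect to $\nu$ at $\tau$. By the first consequence, we may change it on a $\nu$-null set so that every $f_\tau$ is monotone with values in $[0,1]$.

Let $A$ be the set of atoms of $\nu$. If no coordinate of $\mathbf z$ lies in $A$, its coordinates form a null set for both $\nu$ and $\nu_{\mathbf z}$. The second consequence then gives
$$x(\mathbf z)=x(\mathbf z^0)+\int_{[0,1]}f_\tau(\text{ballots of }\mathbf z\text{ at }\tau)\,\nu(d\tau). \tag{3}$$

The right side is a lottery over votes. Give weight $x(\mathbf z^0)$ to always trading and weight $1-x(\mathbf z^1)$ to never trading. The remaining weight is exactly $\nu([0,1])$. Distribute it by drawing $\tau$ according to $\nu$, drawing $\omega$ uniformly from $[0,1]$, and using the monotone Boolean function $\mathbf 1[f_\tau>\omega]$.

By dominated convergence, the right side of (3) is right-continuous in bids and left-continuous in asks. If $x$ is too, then (3) extends to all profiles, one coordinate at a time. ∎

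### A.4 Proofs of Theorems 4.1 and 4.2

In an IC mechanism, $(x,p)$ is a shared-payment rule for the buyers when the asks are fixed. Likewise, $(x,r)$ is one for the sellers when the bids are fixed. Under SBB, $(x,p)$ is one for all $2n$ agents. Lemma 4.3 gives necessity in both theorems.

For sufficiency, attach to a vote at price $\tau$ the transfer $\tau$ upon trade and $0$ otherwise. Each voter's truthful ballot is optimal, and averaging over the lottery preserves this. Lotteries also satisfy the tie convention, as noted above. For Theorem 4.1, use the lotteries in (a) to define $p$ and those in (b) to define $r$. For Theorem 4.2, use the single lottery for both. ∎

## B Missing Proofs in Section 5

### B.1 Proof of Lemma 5.1

**Symmetrization.** Fix an IC mechanism and average it over all permutations of the buyers and of the sellers. This preserves IC and GFT. The average of a vote over permutations is a nondecreasing $[0,1]$-valued function of the number of yes ballots. So by Theorem 4.1, each $x(\cdot,\mathbf a)$ is now a mixture of the constants $0,1$ and of *quota rules*
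$$g(\mathbf b)=\mathbf 1[b_{(k)}\ge\tau],$$
where $b_{(k)}$ is the $k$-th largest bid.

**The artificial buyers.** Let $U$ be uniform on $(0,1)$ and independent of the types. Let $Q_k$ be the nondecreasing quantile function of $v_{(k)}$, and let $Q$ be that of $V^*$. Set
$$\mathbf b^*=(Q_1(U),\dots,Q_n(U)),\qquad V^*=Q(U).$$
Since $Q_1\ge\dots\ge Q_n$, the $k$-th largest entry of $\mathbf b^*$ is $Q_k(U)$. It has the law of $v_{(k)}$ and is nondecreasing in $U$. Thus a quota rule or constant $g$ with $\gamma=\mathbf Eg(\mathbf v)$ satisfies
$$g(\mathbf b^*)=\mathbf 1[U>1-\gamma]\quad\text{almost surely}. \tag{4}$$
In particular, $\mathbf Eg(\mathbf b^*)=\mathbf Eg(\mathbf v)$.

Suppose $0<\gamma<1$, and let $z=Q(1-\gamma)$. Since $g$ depends only on the ballots at $\tau$,
$$\begin{aligned}
\mathbf E[Vg(\mathbf v)]=\mathbf E[V^\tau g(\mathbf v)]&\le\mathbf E(V^\tau-z)^++z\gamma\\
&\le\mathbf E(V^*-z)^++z\gamma+\alpha\\
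&=\mathbf E[V^*g(\mathbf b^*)]+\alpha ,
\end{aligned}$$
where the last step uses (4). The resulting inequality is trivial for $\gamma=0$. For $\gamma=1$ it reads $\mathbf EV\le\mathbf EV^*+\alpha$, which follows from the hypothesis by letting $z\to-\infty$.

The pair $(\mathbf b^*,V^*)$ does not depend on $g$. Taking mixtures, we obtain for every $\mathbf a$ and every real $w$
$$\mathbf E[(V-w)\,x(\mathbf v,\mathbf a)]\le\mathbf E[(V^*-w)\,x(\mathbf b^*,\mathbf a)]+\alpha . \tag{5}$$

**The artificial sellers.** Apply the same construction to the numbers $1-c_j$ and the variable $n-C^*$, using a fresh uniform variable. This gives a pair $(\mathbf a^*,C^*)$, independent of everything above, such that for every $\mathbf b$ and every real $w$
$$\mathbf E[(w-C)\,x(\mathbf b,\mathbf c)]\le\mathbf E[(w-C^*)\,x(\mathbf b,\mathbf a^*)]+\alpha . \tag{6}$$

**Combining the two.** Apply (5) conditionally on $\mathbf c$, and then (6) conditionally on $U$:
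$$\begin{aligned}
\mathrm{GFT}&\le\mathbf E[(V^*-C)\,x(\mathbf b^*,\mathbf c)]+\alpha\\
&\le\mathbf E[(V^*-C^*)\,x(\mathbf b^*,\mathbf a^*)]+2\alpha\\
&\le\mathbf E(V^*-C^*)^++2\alpha .
\end{aligned}$$
The last step uses $0\le x\le1$. ∎

### B.2 Proof of Theorem 5.1

Both $V-C$ and $V^\tau-C^\theta$ are sums of $2n$ independent terms, each within $1$ of its mean. Lemma 3.1 gives (c), and also
$$\Big|\mathrm{ALG}(\tau,\theta)-\Gamma\Big(\sqrt{\operatorname{Var}v^\tau+\operatorname{Var}c^\theta}\Big)\Big|\le1 . \tag{7}$$
The function $\Gamma$ is continuous and nondecreasing. Taking the supremum in (7) gives the first inequality in (a). The second holds because Algorithm 1 is IC.

For the third, take independent $V^*\sim\mathcal N(n\mu_F,ns_F^2)$ and $C^*\sim\mathcal N(n\mu_G,ns_G^2)$. At a fixed mean, the expectation of a convex function of a normal variable is nondecreasing in the variance. Lemma 3.1 therefore verifies the hypotheses of Lemma 5.1 with $\alpha=1$. Hence $\mathrm{OPT}\le\Gamma(s)+2$.

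For (b), a vote $g$ among all agents at price $\tau$ obtains
$$\mathbf E[(V^\tau-C^\tau)g]\le\mathrm{ALG}(\tau,\tau).$$
By Theorem 4.2, $\mathrm{OPT}_{\rm SBB}\le\sup_\tau\mathrm{ALG}(\tau,\tau)$, and Algorithm 1 gives equality. Now apply (7) with $\theta=\tau$. ∎

### B.3 Proof of Corollary 5.1

Suppose $F$ has three support points. Choose $\eta>0$ so that they are pairwise more than $4\eta$ apart, and let $m>0$ be the least mass of their $\eta$-neighborhoods. The variable $v^\tau$ takes at most two values, and each is within $2\eta$ of at most one of the three points. So $|v-v^\tau|\ge\eta$ on one of the neighborhoods, and
$$\operatorname{Var}v-\operatorname{Var}v^\tau=\mathbf E(v-v^\tau)^2\ge m\eta^2\qquad\text{for every }\tau. \tag{8}$$
If $F$ has at most two support points, taking $\tau$ to be the largest gives $v^\tau=v$. The same reasoning applies to $G$, which proves the first claim.

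When $\Delta=0$, we have $\Gamma(y)=y\sqrt{n/(2\pi)}$. The two ratios then follow from Theorem 5.1. ∎

### B.4 Proof of Theorem 5.2

**Sums of independent copies.** Let $S_n$ be a sum of $n$ independent copies of a variable $Y\in[-1,1]$ with $\mathbf EY<0$. If $\Pr[Y>0]>0$, the Cramér–Chernoff theorem (Chernoff 1952) states that $\Pr[S_n\ge0]\le R(Y)^n$ and $\Pr[S_n\ge0]^{1/n}\to R(Y)$. Also,
$$\mathbf E[Y^+]\,\Pr[S_{n-1}\ge0]\le\mathbf ES_n^+\le n\Pr[S_n>0].$$
Therefore
$$\Pr[S_n>0]\le R(Y)^n,\qquad(\mathbf ES_n^+)^{1/n}\to R(Y). \tag{9}$$
Both statements in (9) also hold, trivially, when $\Pr[Y>0]=0$.

Now $\mathrm{FB}-n\Delta^+=\mathbf ES_n^+$ for $Y=X$, and $\mathrm{ALG}(\tau,\theta)-n\Delta^+=\mathbf ES_n^+$ for $Y=X^{\tau,\theta}$. This gives the limit for FB, and shows that $\liminf(\mathrm{OPT}-n\Delta^+)^{1/n}\ge R^*$.

**The upper bound.** Let $h(z)=\sup_\tau\mathbf E(V^\tau-z)^+$. This function is convex, equals $n\mu_F-z$ for $z\le0$, and vanishes for $z\ge n$. So $h(z)=\mathbf E(V^*-z)^+$ for a variable $V^*\in[0,n]$ with mean $n\mu_F$, whose survival function is minus the right derivative of $h$.

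Suppose $h$ is differentiable at $z$, so that $\Pr[V^*=z]=0$. Choose $\tau_k$ approaching the supremum that defines $h(z)$. Let $q_k$ be either $\Pr[V^{\tau_k}>z]$ or $\Pr[V^{\tau_k}\ge z]$. By convexity,
$$h(z')\ge\mathbf E(V^{\tau_k}-z)^+-q_k(z'-z)\qquad\text{for all }z'.$$
Every limit point of $-q_k$ is thus a subgradient of $h$ at $z$, so $q_k\to\Pr[V^*>z]$ for both choices. It follows that for almost every $z$,
$$\Pr[V^*>z]\le\sup_\tau\Pr[V^\tau>z],\qquad\Pr[V^*<z]\le\sup_\tau\Pr[V^\tau<z].$$

Construct an independent $C^*$ from the variables $C^\theta$ in the same way. It has the same mean as every $C^\theta$, so $\mathbf E(z-C^\theta)^+\le\mathbf E(z-C^*)^+$. Lemma 5.1 applies with $\alpha=0$. For $\Delta<0$, it combines with (9) to give
$$\mathrm{OPT}\le\int_0^n\Pr[V^*>z]\Pr[C^*<z]\,dz\le n\sup_{\tau,\theta}\Pr[V^\tau>C^\theta]\le n(R^*)^n .$$
For $\Delta>0$, it gives $\mathrm{OPT}-n\Delta\le\mathbf E(C^*-V^*)^+$. The same calculation with the opposite tails bounds this by $n(R^*)^n$. This proves the limit for OPT.

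**The gap.** Assume the priors are rich and $\Pr[X>0]>0$. Then some fixed $\tau$ lies strictly between $v$ and $c$ on a positive-probability subset of $\{X>0\}$. On that subset $X^{\tau,\tau}>0$, so $R^*>0$.

The infimum defining $R(X)$ is attained at some finite $\lambda>0$. The function $y\mapsto e^{\lambda y}$ has second derivative at least $\lambda^2e^{-\lambda}$ on $[-1,1]$. Since $X^{\tau,\theta}$ is a conditional expectation of $X$, Taylor's theorem gives
$$\mathbf Ee^{\lambda X}-\mathbf Ee^{\lambda X^{\tau,\theta}}\ge\tfrac12\lambda^2e^{-\lambda}\,\mathbf E(X-X^{\tau,\theta})^2\ge\tfrac12\lambda^2e^{-\lambda}(\sigma^2-s^2).$$
The right side does not depend on $\tau,\theta$, and is positive by Corollary 5.1. Hence $R^*<R(X)$. ∎

### B.5 Proof of Theorem 5.3

The case $\Delta<0$ follows from Theorem 5.2. Let $\mu_F=\mu_G=\mu$. We may assume that $F$ has at least three support points; otherwise exchange the two groups and reflect all types. By (8), $\eta:=\operatorname{Var}v-s_F^2>0$.

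Wherever IR holds, WBB gives $Vx\ge np\ge nr\ge Cx$. Consequently,
$$\mathbf E\big[x\,\mathbf 1[V<C]\big]=o(1). \tag{10}$$
We show that this forces $\mathbf Ex\to0$.

Fix $K\ge1$ and let $B$ be the event $\{V<n\mu-K\sqrt n\}$. Given the buyers' ballots at a price $\tau$, the values are independent. Their sum has conditional mean $V^\tau$ and conditional variance
$$W=\sum_i\operatorname{Var}(v_i\mid\text{ballot of }i).$$
We have $\mathbf EW\ge n\eta$ and $\operatorname{Var}W\le n$. By Chebyshev's inequality, the event
$$\{V^\tau\le n\mu+K\sqrt n,\ \ W\ge n\eta/2\}$$
fails with probability at most $K^{-2}+4/(n\eta^2)$, which is at most $2K^{-2}$ for large $n$. On this event, the Berry–Esseen theorem gives
$$\Pr[B\mid\text{ballots}]\ge\Pr\big[Z<-2K\sqrt{2/\eta}\,\big]-O\big((n\eta)^{-1/2}\big).$$
For large $n$, uniformly in $\tau$, this exceeds a constant $\delta=\delta(K,\eta)>0$. Every vote $g$ among the buyers therefore satisfies
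$$\mathbf E[g\,\mathbf 1_B]\ge\delta\,(\mathbf Eg-2K^{-2}).$$

By Theorem 4.1, the same inequality holds for $x(\cdot,\mathbf a)$, for every $\mathbf a$. Integrate it over the cost profiles with $C\ge n\mu-K\sqrt n$. These have probability at least $1-K^{-2}$, and on them $B$ implies $V<C$. Thus
$$\mathbf E\big[x\,\mathbf 1[V<C]\big]\ge\delta\,(\mathbf Ex-3K^{-2}).$$
By (10), $\limsup\mathbf Ex\le3K^{-2}$ for every $K$, so $\mathbf Ex\to0$.

The Cauchy–Schwarz inequality now gives $|\mathrm{GFT}|\le\sigma\sqrt{n\,\mathbf Ex}=o(\sqrt n)$. By Theorem 5.1(c), $\mathrm{FB}=\Theta(\sqrt n)$. ∎

### B.6 Proof of Theorem 5.4

Since $\mathrm{ALG}\le\mathrm{OPT}$, it suffices to bound $\mathrm{OPT}/\mathrm{FB}$ from above on one family of priors, and $\mathrm{ALG}/\mathrm{FB}$ from below on all of them.

**Notation.** For a bounded variable $w$ with *nonincreasing* quantile function $Q_w$, let
$$L_w(q)=\int_0^q(Q_w(u)-\mathbf Ew)\,du .$$
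This function is concave, vanishes at $0$ and $1$, and satisfies $\operatorname{Var}w=\int_0^1(L_w')^2$. By the Hardy–Littlewood–Pólya majorization inequality, $L_w\le L_{w'}$ implies $\operatorname{Var}w\le\operatorname{Var}w'$.

If $q=\Pr[v\ge\tau]\in(0,1)$, then $v^\tau-\mu_F$ takes the values $L_v(q)/q$ and $-L_v(q)/(1-q)$. Hence
$$\operatorname{Var}v^\tau=\frac{L_v(q)^2}{q(1-q)} . \tag{11}$$

For $0<\varepsilon<1/2$, let $\ell(q)=\sqrt{q(1-q)}$ on $[\varepsilon,1-\varepsilon]$. Extend $\ell$ linearly on the two end intervals, with $\ell(0)=\ell(1)=0$. Then $\ell$ is concave, $\ell(q)\le\sqrt{q(1-q)}$, and $|\ell'|\le\varepsilon^{-1/2}$. Direct integration gives
$$\kappa^2:=\int_0^1(\ell')^2=1+\tfrac12\ln\frac{1-\varepsilon}{\varepsilon}.$$
For both choices of $\varepsilon$ below, $\kappa=(1+o(1))\sqrt{(\ln n)/2}$.

**Hard priors.** Take $\varepsilon=(\ln n)/n$. Let $c=1/2$, and let $v=\frac12+\frac{\sqrt\varepsilon}2\ell'(U)$ with $U$ uniform. Then $v\in[0,1]$, $\Delta=0$, and $\sigma=\kappa\sqrt\varepsilon/2$. By (11), $s\le\sqrt\varepsilon/2$. For large $n$, Theorem 5.1 gives
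$$\frac{\mathrm{OPT}}{\mathrm{FB}}\le\frac{\sqrt{(\ln n)/(8\pi)}+2}{\kappa\sqrt{(\ln n)/(8\pi)}-1}=\frac{1+o(1)}\kappa .$$

**The guarantee.** Fix $K>2\pi$, let $n>2K$, and take $\varepsilon=K/n$. Consider any priors with $\Delta\ge0$. Choose $\alpha\le\beta$ with
$$\Pr[v<\alpha]\le\varepsilon\le\Pr[v\le\alpha],\qquad\Pr[v>\beta]\le\varepsilon\le\Pr[v\ge\beta].$$
Let $\tilde v$ be $v$ clipped to $[\alpha,\beta]$, and define $\tilde c$ from $G$ in the same way.

*The tails.* Let $\tau>\beta$ with $q=\Pr[v\ge\tau]>0$, so that $q\le\varepsilon$. Let $m_-<\tau\le m_+$ be the two values of $v^\tau$. By Jensen's inequality and $\Delta\ge0$,
$$\mathrm{ALG}\ge\mathbf E(V^\tau-n\mu_F)^+=\mathbf E(n\mu_F-V^\tau)^+ .$$
Keeping only the event that every buyer says no, we get
$$\mathrm{ALG}\ge(1-q)^n\,nq\,(m_+-m_-)\ge e^{-2K}n\,\mathbf E(v-\tau)^+ .$$
Letting $\tau\downarrow\beta$ gives $n\,\mathbf E(v-\beta)^+\le e^{2K}\mathrm{ALG}$. This is trivial if no such $\tau$ exists. The other three tails are symmetric, so
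$$n\big(\mathbf E|v-\tilde v|+\mathbf E|c-\tilde c|\big)\le4e^{2K}\mathrm{ALG}. \tag{12}$$

*The middle.* Let $\tilde s_F^2$ be the supremum of $\operatorname{Var}v^\tau$ over $\tau\in\{0\}\cup(\alpha,\beta]$. For $\tau\in(\alpha,\beta]$ we have $\Pr[\tilde v\ge\tau]=\Pr[v\ge\tau]\in[\varepsilon,1-\varepsilon]$. So by (11), $|v^\tau-\mu_F|\le\tilde s_F/\sqrt\varepsilon$ for all these prices.

Both $\tilde v$ and $v-\tilde v$ are nondecreasing functions of $v$, so $L_{\tilde v}=L_v-L_{v-\tilde v}\le L_v$. By (11), $L_{\tilde v}(q)\le\tilde s_F\,\ell(q)$ at every $q$ of the form $\Pr[\tilde v\ge t]$, $t\in\mathbb R$, and hence on the closure of this set. Each complementary interval comes from an atom of $\tilde v$, so $L_{\tilde v}$ is linear on it. Since $\ell$ is concave, $L_{\tilde v}\le\tilde s_F\,\ell$ on all of $[0,1]$. Majorization and a comparison of slopes at the endpoints give
$$\operatorname{Var}\tilde v\le\kappa^2\tilde s_F^2,\qquad|\tilde v-\mathbf E\tilde v|\le\tilde s_F/\sqrt\varepsilon .$$

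*Combining the two.* Define $\tilde s_G$ symmetrically, and let $\tilde s^2=\tilde s_F^2+\tilde s_G^2$. Write $V-C$ as $n\Delta$, plus the centered difference of the clipped totals, plus a centered remainder. By (12), the remainder has expected absolute value at most $8e^{2K}\mathrm{ALG}$. Lemma 3.1 now gives
$$\mathrm{ALG}\ge\Gamma(\tilde s)-\frac{\tilde s}{\sqrt\varepsilon},\qquad\mathrm{FB}\le\Gamma(\kappa\tilde s)+\frac{\tilde s}{\sqrt\varepsilon}+8e^{2K}\mathrm{ALG}.$$

Because $\Delta\ge0$ and $\kappa\ge1$, we have $\Gamma(\kappa\tilde s)\le\kappa\,\Gamma(\tilde s)$ and $\Gamma(\tilde s)\ge\tilde s\sqrt{n/(2\pi)}$. The second inequality gives $\tilde s/\sqrt\varepsilon\le\gamma\,\Gamma(\tilde s)$, where $\gamma=\sqrt{2\pi/K}<1$. Therefore
$$\mathrm{FB}\le\left(\frac{\kappa+\gamma}{1-\gamma}+8e^{2K}\right)\mathrm{ALG},$$
uniformly over the priors. Letting $n\to\infty$ and then $K\to\infty$ yields $\mathrm{ALG}/\mathrm{FB}\ge(1-o(1))\sqrt{2/\ln n}$. ∎
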